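# Sharp Rates for the Average Iteration in $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit neural network is evaluated by solving a fixed-point equation $x=\mathsf F(x)$. Jafarpour, Davydov, Proskurnikov and Bullo showed that, if $\mathsf F$ is Lipschitz with one-sided Lipschitz constant below one, then the average iteration converges in any norm with factor $1-\Theta(\kappa^{-2})$, where $\kappa$ is the condition number. A better order is known for weighted $\ell_1$ and $\ell_\infty$ norms.

This paper determines the worst-case rate of the same iteration in all the remaining non-Euclidean $\ell_p$ norms. Let $1<p<\infty$, $p\ne2$, and $r=\min\{p,p/(p-1)\}$. We prove that (i) the iteration converges with factor $1-\Theta(\kappa^{-2r/(r+1)})$, for nonlinear maps and with constants independent of the dimension, (ii) no sequence of step sizes does better in the worst case, and (iii) no estimate of the one-step contraction factor can give this rate. The exponent $2r/(r+1)$ is less than $4/3$ for every $p\neq2$, whereas the correct exponent for $p=2$ is $2$.

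## 1 Introduction

Implicit neural networks replace a stack of layers by a fixed-point equation. A basic solver for this equation is the average, or Krasnosel'skii–Mann, iteration
$$x_{k+1}=\mathsf F_\alpha(x_k),\qquad \mathsf F_\alpha:=(1-\alpha)\mathsf I+\alpha\mathsf F. \tag{1}$$
It stores one vector and evaluates $\mathsf F$ once per step.

Jafarpour et al. [7, Theorem 1] proved that, in an arbitrary norm, a suitable $\alpha$ makes $\mathsf F_\alpha$ a contraction with factor $1-\frac1{4\kappa^2}+O(\kappa^{-3})$. For weighted $\ell_\infty$ norms they obtained a factor of at most $1-1/\kappa$ [7, Theorem 2]. In the Euclidean norm the order $\kappa^{-2}$ cannot be improved, because of rotations. The other $\ell_p$ norms with $1<p<\infty$ also have curved unit spheres, so one might expect the same order for them. We show that this is true for a single step but false for the whole trajectory.

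### Related works

**Rates for the average iteration.** Bullo et al. [1] analyze (1) using weak pairings. The best general estimate that we know is due to Davydov et al. [5, Lemma 19]. In the notation of Section 2 it reads
$$\operatorname{Lip}(\mathsf F_\alpha)\le e^{-\alpha c}+e^{\alpha(1+\ell)}-1-\alpha(1+\ell),$$
and its minimum over $\alpha$ is $1-\frac1{2\kappa^2}+O(\kappa^{-3})$. The same lemma gives a factor of at most $1-1/\kappa$ for weighted $\ell_1$ and $\ell_\infty$ norms. Iterations for strongly accretive maps in $L_p$ were studied much earlier by Chidume [2, 3]. We know of no previous dimension-free bound for (1) that is subquadratic in $\kappa$ for any $1<p<\infty$.

**Absence of rotations in $\ell_p$.** Martín, Merí and Popov [10] proved that real $L_p$ has positive numerical index when $p\ne2$. Our Lemma 4 adapts their idea of testing an operator on a vector modified on a subset of the coordinates. Glück [6] showed that sufficiently regular linear contraction semigroups on these spaces have only trivial spectrum on the imaginary axis. Lemmens and van Gaans [9] linked Euclidean planes to the asymptotic behavior of nonexpansive maps. These results do not give rates for (1). Langer and Maz'ya [8] showed that differential operators of order above two cannot generate contraction semigroups on $L_p$ for $p\neq2$. Our extremal example is built from a nonlocal operator.

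### Contributions

First, we prove that in $\ell_p$ the step size can be increased from order $\kappa^{-1}/(1+\ell)$ to order $\kappa^{-(r-1)/(r+1)}/(1+\ell)$, with a proportional gain in the rate. Differentiability of $\mathsf F$ is not required. Second, we construct linear maps showing that both the step size and the rate are optimal up to constants depending on $p$. Third, we show that $\mathsf F_\alpha$ can be expansive at these step sizes, so the acceleration cannot be obtained by bounding $\operatorname{Lip}(\mathsf F_\alpha)$. Finally, we apply the result to implicit neural networks. The proofs of the two theorems are in Appendices A–C.

## 2 Review material

**Norms and matrix measures.** Throughout, $1<p<\infty$, $p\neq 2$, and
$$p'=\frac p{p-1},\qquad r=\min\{p,p'\}\in(1,2).$$
We write $\|\cdot\|$ for the $\ell_p$ norm and $\langle\cdot,\cdot\rangle$ for the standard pairing. The function $j(t)=|t|^{p-1}\operatorname{sign}t$ acts on vectors entrywise. The matrix measure of $A$ is
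$$\mu(A)=\lim_{h\to0^+}\frac{\|I+hA\|-1}{h}=\max_{\|x\|=1}\langle Ax,j(x)\rangle .$$
A weighted norm $x\mapsto\|Rx\|$, with $R$ invertible, reduces to $\|\cdot\|$ by a change of variables that preserves (1). Theorem 1 therefore holds for all such norms, with the same constants.

**One-sided Lipschitz maps.** The one-sided Lipschitz constant $\operatorname{osL}(\mathsf F)$ is the least $b$ such that
$$\langle \mathsf F(x)-\mathsf F(y),j(x-y)\rangle\le b\|x-y\|^p\qquad\text{for all }x,y\in\mathbb R^n.$$
For continuously differentiable maps it equals $\sup_x\mu(D\mathsf F(x))$. Our standing assumption is
$$\operatorname{Lip}(\mathsf F)\le\ell,\qquad \operatorname{osL}(\mathsf F)\le1-c,\qquad c>0, \tag{2}$$
and the condition number is $\kappa=(1+\ell)/c\ge1$. Under (2), the map $\mathsf I-\mathsf F$ is a bijection of $\mathbb R^n$ with $1/c$-Lipschitz inverse [5, Corollary 18]. In particular, $\mathsf F$ has a unique fixed point $x^*$.

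## 3 Fixed-point equations in $\ell_p$ norms

**Theorem 1 (Accelerated convergence in $\ell_p$ norms).** There are constants $\gamma_p\in(0,1)$ and $C_p\geq1$, depending only on $p$, with the following property. Let $\mathsf F:\mathbb R^n\to\mathbb R^n$ satisfy (2), and set
$$\alpha_p=\frac{\gamma_p}{1+\ell}\,\kappa^{-\frac{r-1}{r+1}} .$$
Then, for every $x_0\in\mathbb R^n$ and $k\ge0$, the iterates (1) satisfy:

(i) for $0<\alpha\le\alpha_p$,
$$\|x_k-x^*\|\le C_p(1-\gamma_p\alpha c)^k\,\|x_0-x^*\|;$$

(ii) for $\alpha=\alpha_p$,
$$\|x_k-x^*\|\le C_p\Big(1-\gamma_p^2\,\kappa^{-\frac{2r}{r+1}}\Big)^k\|x_0-x^*\| .$$

The proof compares the trajectory with its own time shifts. Suppose that $x^*=0$. For two iterates $x$ and $x'$, each coordinate gives a planar vector $(x_i,x_i')$. We construct an energy that is dissipated whenever these vectors turn, at a rate proportional to the $(r+1)$-st power of their angular speed. The discretization error of (1) is quadratic in their speed, and a maximal inequality shows that turning controls this error along the whole trajectory. Balancing the powers $2$ and $r+1$ gives $\alpha_p$.

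### 3.1 Optimality of the rate and of the step size

**Theorem 2 (Matching lower bounds).** There is a constant $C_p'\geq6$, depending only on $p$, such that the following hold for every $\kappa\ge C_p'$, with $\ell=2$ and $c=3/\kappa$.

(i) There are a dimension $n$, a linear map $\mathsf F$ on $\mathbb R^n$ satisfying (2), and $x_0\ne0$ such that, for all real $\alpha_0,\alpha_1,\dots$, the iterates $x_{k+1}=\mathsf F_{\alpha_k}(x_k)$ satisfy
$$\|x_k\|\ge\tfrac12\Big(1-C_p'\,\kappa^{-\frac{2r}{r+1}}\Big)^k\|x_0\|\qquad\text{for all }k\geq0 .$$

(ii) For the same $\mathsf F$ and $x_0$, iteration (1) diverges whenever $\alpha>C_p'\,\kappa^{-\frac{r-1}{r+1}}$.

(iii) There is a linear map $\mathsf F$ on $\mathbb R^2$ satisfying (2) such that $\operatorname{Lip}(\mathsf F_\alpha)\ge1-C_p'\kappa^{-2}$ for all $\alpha\in(0,1]$, and $\operatorname{Lip}(\mathsf F_\alpha)>1$ for $C_p'/\kappa<\alpha\le1$.

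By part (iii), the order $\kappa^{-2}$ in [5, 7] is optimal for one-step contraction factors in every $\ell_p$ norm considered here. Part (iii) also shows that the prefactor $C_p$ in Theorem 1 cannot be replaced by $1$.

## 4 Application to implicit neural networks

Consider the equation $x=\Phi(Ax+Bu)$, where $\Phi$ acts entrywise by nondecreasing $1$-Lipschitz functions.

**Corollary 3 (Evaluation of implicit networks).** Suppose that $m:=\max_{d\in[0,1]^n}\mu(\operatorname{diag}(d)A)<1$. Then, for every input $u$, the equation has a unique solution, and Theorem 1 applies with $\ell=\|A\|$ and $c=1-m$.

Indeed, $\Phi(Ax+Bu)-\Phi(Ay+Bu)=\operatorname{diag}(d)A(x-y)$ for some $d\in[0,1]^n$ depending on $x,y,u$, and this gives (2).

## 5 Theoretical comparisons

The table lists the number of steps of (1) that suffice to halve the error, up to constants depending only on $p$.

| Norm | Bound from [5, 7] | Theorems 1 and 2 |
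|---|---|---|
| $p=1$ or $p=\infty$ | $\kappa$ | — |
| $1<p<2$ | $\kappa^2$ | $\kappa^{2p/(p+1)}$, sharp |
| $p=2$ | $\kappa^2$ | — |
| $2<p<\infty$ | $\kappa^2$ | $\kappa^{2p/(2p-1)}$, sharp |

For example, the exponent is $6/5$ for $p=3$ and $8/7$ for $p=4$. It tends to the known value $1$ as $p\to1$ or $p\to\infty$.

As $p\to2$ the exponent tends to $4/3$. At $p=2$ it equals $2$, as the map $(1-c)I-\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ shows. Hence no bound for (1) that covers all norms can be subquadratic, and our constants must degenerate as $p\to2$. We have not tried to optimize them.

Theorem 2 concerns the average iteration and is not a lower bound for arbitrary algorithms. For instance, the proximal point method of [5], with step $1/(2(1+\ell))$ and $O(1+\log\kappa)$ inner Picard steps per resolvent, halves the error with $O(\kappa(1+\log\kappa))$ evaluations in any norm.

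## 6 Conclusion

In every $\ell_p$ norm with $1<p<\infty$ and $p\ne2$, the optimal dimension-free convergence factor of the average iteration is $1-\Theta(\kappa^{-2r/(r+1)})$. Nonlinear maps are no worse than linear ones, up to constants. Our proof uses the coordinate structure of $\ell_p$, and we do not know whether the same exponent holds for Schatten norms.

## Appendix A. Dissipation inequalities in $\ell_p$

The letters $\gamma$ and $C$ denote positive constants that depend only on $p$ and may change between occurrences. The same applies to the constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$. A linear operator $A$ is called *accretive* if $\langle Ax,j(x)\rangle\ge0$ for all $x$.

For $z,w\in\mathbb R^2$, let $|z|$ be the Euclidean norm, and put
$$z\wedge w=z_1w_2-z_2w_1,\qquad \phi(z,w)=\frac{|z\wedge w|}{|z|^2}.$$
Thus $\phi(z,w)$ is the angular speed of a point at $z$ moving with velocity $w$.

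For $a\in\mathbb R$, put $\tilde a=|a|^{p/2}\operatorname{sign}a$. Homogeneity and the mean value theorem give the standard estimates
$$(\tilde b-\tilde a)^2\asymp(|a|+|b-a|)^{p-2}(b-a)^2\asymp(b-a)(j(b)-j(a)). \tag{3}$$
By convexity, these imply
$$\tfrac1p|b|^p\le\tfrac1p|a|^p+j(a)(b-a)+C(\tilde b-\tilde a)^2 . \tag{4}$$
Treating $p<2$ and $p>2$ separately, we also have
$$(|a|+h|v|)^{p-2}h^2v^2\lesssim h^r|v|^p\qquad\text{if }|a|\le|v|\text{ and }0<h\le1. \tag{5}$$

**Lemma 4 (Fast coordinates dissipate).** There are constants $K\ge1$ and $\gamma_0,C_0>0$, depending only on $p$, with the following property. Define
$$\psi(a,v)=(|v|-K|a|)_+^p,\qquad \chi(a,b)=|a|\,|b-j(a)|+|b-j(a)|^{p'} .$$
Then, for every accretive matrix $A$ with $\|A\|\le1$ and all $x,y\in\mathbb R^n$,

(i) $\langle Ax,j(x)\rangle\ge\gamma_0\sum_i\psi(x_i,(Ax)_i)$;

(ii) $\langle Ax,y\rangle\ge-C_0\sum_i\chi(x_i,y_i)$.

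*Proof.* For part (i), let the random variable $\tau$ take the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. Then $\mathbb E\tau=0$, and $\mathbb Ej(\tau)\ne0$ because $p\neq2$. After changing the sign of $\tau$ if necessary and multiplying it by a small positive constant, we have $\mathbb Ej(\tau)+\mathbb E|\tau|^p<0$. By continuity, there are $K\geq1$ and $\gamma_0>0$ such that
$$\mathbb Ej(\xi+\tau)-j(\xi)+\mathbb E\big[|\tau|(|\tau|+1/K)^{p-1}\big]\le-\gamma_0\qquad\text{for }|\xi|\le1/K .$$

Let $v=Ax$, $S=\{i:|v_i|>K|x_i|\}$ and $u=1_Sv$. For $i\in S$, write $x_i=\xi_iv_i$. Accretivity and $\mathbb E\tau=0$ give
$$\begin{aligned}0&\le\mathbb E\langle v+\tau Au,\,j(x+\tau u)\rangle\\&=\langle v,j(x)\rangle+\sum_{i\in S}|v_i|^p\big(\mathbb Ej(\xi_i+\tau)-j(\xi_i)\big)+\mathbb E\big[\tau\langle Au,1_S\,j(x+\tau u)\rangle\big].\end{aligned}$$
By Hölder's inequality, the last term is at most $\mathbb E[|\tau|(|\tau|+1/K)^{p-1}]\,\|u\|^p$. Hence $\langle v,j(x)\rangle\ge\gamma_0\|u\|^p$, which implies (i).

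For part (ii), put $f=y-j(x)$ and $\psi_i=\psi(x_i,v_i)$. Since $|v_i|\le K|x_i|+\psi_i^{1/p}$, part (i) gives
$$\langle v,y\rangle\ge\sum_i\big(\gamma_0\psi_i-K|f_i||x_i|-|f_i|\psi_i^{1/p}\big).$$
Young's inequality completes the proof. ∎

We will apply Lemma 4 along curves that solve, or nearly solve, the system
$$j(Y')=P,\qquad P'=j(Y). \tag{6}$$
For a solution of (6), the function $e=|Y|^p+|P|^{p'}$ satisfies
$$|e'|=(p+p')\,|j(Y)Y'|\lesssim e,\qquad (YP)'=e, \tag{7}$$
and $(p-1)|P|^{p'}-|Y|^p$ is constant.

Fix a solution $(Y_\circ,P_\circ)$ on $[0,\infty)$ with initial value $(0,1)$ if $p<2$, and $(1,0)$ if $p>2$. It exists by Peano's theorem and (7). Both components are positive and increasing on $(0,\infty)$, and $Y_\circ$ is unbounded. Extend it to a $C^1$ solution on $\mathbb R$ by making the component that vanishes at $0$ odd and the other component even. Its conserved quantity
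$$J=(p-1)|P_\circ|^{p'}-|Y_\circ|^p$$
is nonzero. Fix $\Lambda\ge2$ such that $Y_\circ(\Lambda-1)\ge2Y_\circ(1)$.

A *string* for $z=(a,b)\in\mathbb R^2$ is a pair of Lipschitz functions $Y,P:[0,\Lambda]\to\mathbb R$ with $Y(0)=a$ and $Y(\Lambda)=b$. Its *force* and its *cost* are
$$\Pi=(-P(0),P(\Lambda)),\qquad \operatorname{cost}=\int_0^\Lambda\big(\chi(Y,P')+\chi(Y',P)\big).$$
Define
$$E(z)=\min\Big\{\frac1p\int_0^\Lambda\big(|Y|^p+|Y'|^p\big):\ Y\in W^{1,p},\ Y(0)=a,\ Y(\Lambda)=b\Big\}.$$
This function is convex, $p$-homogeneous and positive away from $0$, so $E(z)\asymp|z|^p$. By strict convexity, the minimizer is the unique solution of the Euler–Lagrange system (6) with these boundary values. It is a string of cost zero, and we denote its force by $\Pi_0(z)$.

We call $z=(a,b)$ *admissible* if $a\neq0$ and
$$b/a\in[-1,0]\ \text{ when }p<2,\qquad b/a\in[1,2]\ \text{ when }p>2.$$

**Lemma 5 (Estimates for strings).**

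(i) For all $z,d\in\mathbb R^2$,
$$E(z+d)\le E(z)+\Pi_0(z)\cdot d+C(|z|+|d|)^{p-2}|d|^2 .$$

(ii) If $z$ is admissible and $|w|\le9K|z|$, then some string for $z$ satisfies
$$\Pi\cdot w+C_0\operatorname{cost}\le\Pi_0(z)\cdot w-\gamma|z|^p\phi(z,w)^{r+1}.$$

*Proof.* For part (i), the case $z=0$ is clear, so by homogeneity we take $|z|=1$. Let $(Y,P)$ be the minimizer. Since $\int e=pE(z)\asymp1$, (7) gives $e\asymp1$ on $[0,\Lambda]$. In particular $|\Pi_0(z)|\lesssim1$, which settles the case $|d|\ge1$.

Let $|d|\le1$, and let $s_0$ minimize $|YP|$ on $[0,\Lambda]$. By (7), $|Y(s)P(s)|\gtrsim|s-s_0|$. Since $Y$ and $P$ are bounded, both $|Y(s)|$ and $|P(s)|$ are $\gtrsim|s-s_0|$. Let $I$ be whichever of $[0,\Lambda/4]$ and $[3\Lambda/4,\Lambda]$ is farther from $s_0$. Then $|Y'|\asymp1$ on $I$.

Let $Z$ be the continuous function with boundary values $d$ that is affine on $I$ and constant outside $I$. Use $Y+Z$ as a competitor for $E(z+d)$ and apply (4). The linear term is $\int(PZ)'=\Pi_0(z)\cdot d$. By (3), the remainder is at most a constant times
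$$\int_0^\Lambda(|Y|+|Z|)^{p-2}Z^2+\int_I(|Y'|+|Z'|)^{p-2}Z'^2\lesssim|d|^2 .$$
For $p<2$, the last step uses the integrability of $|s-s_0|^{p-2}$.

For part (ii), replacing $(z,w,Y,P)$ by $(\lambda z,\lambda w,\lambda Y,j(\lambda)P)$ multiplies every term by $|\lambda|^p$. We may therefore take $a=-1$ if $p<2$ and $a=1$ if $p>2$. By the intermediate value theorem,
$$z=\rho_0\big(Y_\circ(\theta_0-\Lambda),\,Y_\circ(\theta_0)\big)$$
for some $\rho_0\asymp1$, with $\theta_0\in[0,\Lambda/2]$ if $p<2$ and $\theta_0\in[\Lambda/2,\Lambda-1]$ if $p>2$. In both cases $\theta_0-\Lambda\le-1$, and $Y_\circ'\asymp1$ within distance $1/2$ of $\theta_0$.

For $|t|$ below a small constant, define $\rho_b$, $\theta$ and $\rho_a$ by
$$\rho_b=(1+t)\rho_0,\qquad \rho_bY_\circ(\theta)=b,\qquad \rho_aY_\circ(\theta-\Lambda)=a,$$
with $\theta$ near $\theta_0$. These are $C^1$ functions of $t$ with derivatives $O(1)$, and $\theta\ge0$. Put $\eta=|t|^{1/r}$. On $[\theta-\Lambda,\theta]$, let $\rho(s)$ equal $\rho_a$ for $s\le-\eta$, equal $\rho_b$ for $s\ge0$, and be affine in between. After a translation of the interval,
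$$Y=\rho\,Y_\circ,\qquad P=\rho^{p-1}P_\circ$$
is a string for $z$. Call its force $\Pi_t$. At $t=0$ it is the minimizer.

*The cost.* The string solves (6) outside $[-\eta,0]$. On this interval $|\rho'|\lesssim\eta^{r-1}$, and the following estimates hold.

- If $p<2$, then $|Y_\circ|\lesssim\eta$ and $Y_\circ',P_\circ\asymp1$. Thus $|Y|\lesssim\eta$, $|P'-j(Y)|\lesssim\eta^{p-1}$, $|Y'|\lesssim1$ and $|P-j(Y')|\lesssim\eta^p$.
- If $p>2$, then $Y_\circ\asymp1$, $|P_\circ|\lesssim\eta$ and $|Y_\circ'|\lesssim\eta^{r-1}$. Thus $|Y|\lesssim1$, $|P'-j(Y)|\lesssim\eta^r$, $|Y'|\lesssim\eta^{r-1}$ and $|P-j(Y')|\lesssim\eta$.

In either case the integrand of the cost is $O(\eta^r)$, so the cost is $O(\eta^{r+1})$.

*The force.* The second component $P_b=\rho_b^{p-1}P_\circ(\theta)\asymp1$ of $\Pi_t$ satisfies
$$(p-1)P_b^{p'}=|b|^p+J\rho_b^p.$$
Hence $dP_b/dt$ has constant sign and modulus $\asymp1$.

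Next, if $\rho$ and $s$ vary with $\rho Y_\circ(s)$ fixed, then $Y_\circ\,d\rho=-\rho Y_\circ'\,ds$, and so
$$d(\rho^pY_\circ P_\circ)=\rho^p\big(|Y_\circ|^p-(p-1)P_\circ Y_\circ'\big)\,ds=-J\rho^p\,ds .$$
Applying this at both endpoints gives
$$\frac d{dt}(\Pi_t\cdot z)=J(\rho_a^p-\rho_b^p)\frac{d\theta}{dt}=O(|t|).$$
Therefore $|(\Pi_t-\Pi_0)\cdot z|\lesssim\eta^{2r}\le\eta^{r+1}$.

Finally, decompose
$$w=\frac{w_1}a\,z+\Big(0,\frac{z\wedge w}a\Big). \tag{8}$$
For the appropriate sign of $t$, the preceding estimates yield
$$(\Pi_t-\Pi_0)\cdot w+C_0\operatorname{cost}\le-\gamma\eta^r\phi(z,w)+C\eta^{r+1}.$$
Since $\phi(z,w)\le9K$, we may take $\eta$ to be a small constant multiple of $\phi(z,w)$. This proves (ii). ∎

## Appendix B. Proof of Theorem 1

We may assume that $\mathsf F$ is $C^1$. Indeed, mollifications of $\mathsf F$ satisfy (2) and converge uniformly to $\mathsf F$. Their fixed points and their $k$-th iterates therefore converge to those of $\mathsf F$. We also translate so that $x^*=0$. Put
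$$\mathsf H=\frac{\mathsf I-\mathsf F}{1+\ell},\qquad h=\alpha(1+\ell),\qquad \omega=\kappa^{-1/(r+1)},\qquad \varepsilon=h\,\omega^{1-r}.$$
Then (1) becomes $x^+=x-h\mathsf H(x)$. Every Jacobian $A$ of $\mathsf H$, and every average of such Jacobians, satisfies $\|A\|\le1$ and $\langle Ax,j(x)\rangle\ge\kappa^{-1}\|x\|^p$.

The condition $\alpha\le\alpha_p$ means that $\varepsilon\le\gamma_p$. In this appendix we assume that $\varepsilon$ is below a sufficiently small constant depending on $p$. In particular, $h\le\varepsilon\le1/(6K)$.

### B.1 One-step estimates

Let $\mathcal M$ consist of the six linear maps that send $(a,b)$ to $(a,b)$, $(-a,b-a)$, $(-b,a-b)$, or one of these pairs with its entries swapped. They correspond to choosing one of the numbers $0,a,b$ as origin and ordering the other two. Each $M\in\mathcal M$ satisfies $|\det M|=1$ and $|z|/\sqrt3\le|Mz|\le\sqrt3|z|$.

For $z=(a,b)$ and $w\in\mathbb R^2$, define
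$$\mathcal E(z)=\frac{|a|^p+|b|^p}p+\sum_{M\in\mathcal M}E(Mz),\qquad
\Psi(z,w)=\begin{cases}|z|^p\phi(z,w)^{r+1}&\text{if }z\neq0,\ |w|\le3K|z|,\\ |w|^p&\text{otherwise.}\end{cases}$$
For $x,x'\in\mathbb R^n$, let $z_i=(x_i,x_i')$ and $w_i=(\mathsf H(x)_i,\mathsf H(x')_i)$, and put
$$V(x,x')=\sum_i\mathcal E(z_i),\qquad \mathcal A(x,x')=\sum_i\Psi(z_i,w_i),$$
$$\mathcal D(x)=\kappa^{-1}\|x\|^p+\sum_i\psi(x_i,\mathsf H(x)_i),\qquad \mathcal I(x)=\sum_i\big(\widetilde{x_i^+}-\tilde x_i\big)^2 .$$
Note that $V(x,x')\asymp\|x\|^p+\|x'\|^p$.

**Lemma 6 (Energy inequalities).** For all $x,x'\in\mathbb R^n$,

(i) $\|x^+\|^p\le\|x\|^p-\gamma h\,\mathcal D(x)+C\,\mathcal I(x)$;

(ii) $V(x^+,x'^+)\le V(x,x')-\gamma h\,\mathcal A(x,x')+C\,\big(\mathcal I(x)+\mathcal I(x')\big)$.

*Proof.* For part (i), we have $\mathsf H(x)=Ax$ with $A=\int_0^1D\mathsf H(tx)\,dt$. Lemma 4(i) and the bound $\langle Ax,j(x)\rangle\ge\kappa^{-1}\|x\|^p$ give $\langle\mathsf H(x),j(x)\rangle\gtrsim\mathcal D(x)$. Now apply (4).

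For part (ii), fix $M\in\mathcal M$, and let $o\in\{0,x,x'\}$ be the corresponding origin. Choose any string $(Y_i,P_i)$ for each $Mz_i$, and assemble these strings into $\mathbb R^n$-valued functions $Y$ and $P$. Put $W=\mathsf H(o+Y)-\mathsf H(o)$, so that $W_i$ has boundary values $Mw_i$. The vector $W$ is an averaged Jacobian applied to $Y$, and $W'=D\mathsf H(o+Y)Y'$. Hence Lemma 4(ii) gives
$$\sum_i\Pi_i\cdot Mw_i=\int_0^\Lambda\big(\langle W,P'\rangle+\langle W',P\rangle\big)\ge-C_0\sum_i\operatorname{cost}_i .$$
Let $S_M$ be the set of indices for which $Mz_i$ is admissible and $|w_i|\le3K|z_i|$. Take the string of Lemma 5(ii) for $i\in S_M$, and the minimizer for all other $i$. We obtain
$$\sum_i\Pi_0(Mz_i)\cdot Mw_i\gtrsim\sum_{i\in S_M}\Psi(z_i,w_i). \tag{9}$$

For every $z=(a,b)\neq0$, some $Mz$ is admissible. If $p<2$, take the median of $0,a,b$ as origin. If $p>2$, take as origin an extreme value that is farthest from the median. Thus the sets $S_M$ cover all indices with $z_i\ne0$ and $|w_i|\le3K|z_i|$.

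If $|w_i|>3K|z_i|$, then the larger entry of $w_i$ exceeds $2K|z_i|$ in modulus. Therefore
$$\Psi(z_i,w_i)\lesssim\psi(x_i,\mathsf H(x)_i)+\psi(x_i',\mathsf H(x')_i).$$
Combining these facts with part (i), Lemma 5(i) and (9), we get
$$V(x^+,x'^+)-V(x,x')\le-\gamma h\sum_i\big(\kappa^{-1}|z_i|^p+\Psi(z_i,w_i)\big)+C\big(\mathcal I(x)+\mathcal I(x')\big)+C\sum_ie_i, \tag{10}$$
where $e_i=(|z_i|+h|w_i|)^{p-2}h^2|w_i|^2$.

It remains to bound $e_i$. If $|w_i|>3K|z_i|$, then (5) gives $e_i\lesssim\varepsilon^{r-1}h\Psi(z_i,w_i)$. If $z_i=w_i=0$, then $e_i=0$. In the remaining case, assume by symmetry that $|x_i|\ge|x_i'|$, and write $\phi_i=\phi(z_i,w_i)$. By (8),
$$e_i\lesssim h^2|x_i|^{p-2}\mathsf H(x)_i^2+h^2|z_i|^p\phi_i^2 .$$
By (3), the first term is comparable to the $i$-th term of $\mathcal I(x)$. For the second term, we use
$$h\phi_i^2=\varepsilon\,\omega^{r-1}\phi_i^2\le\varepsilon(\omega^{r+1}+\phi_i^{r+1})=\varepsilon(\kappa^{-1}+\phi_i^{r+1}).$$
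For small $\varepsilon$, the terms carrying a factor $\varepsilon$ or $\varepsilon^{r-1}$ are absorbed by the negative term in (10). ∎

### B.2 Turning controls the discretization error

We use the Hardy–Littlewood maximal inequality on $\mathbb Z$. If $\delta_k^*$ is the supremum of the averages of $|\delta|$ over the integer intervals containing $k$, then $\|\delta^*\|_2\le C_{\rm HL}\|\delta\|_2$, where $C_{\rm HL}$ is an absolute constant.

**Lemma 7 (A scalar inequality).** There are weights $\lambda_1,\lambda_2,\ldots\ge0$, depending only on $p$, $h$ and $\kappa$, such that $\sum_m\lambda_m\lesssim1$ and the following holds. Given real numbers $a_0,\dots,a_N$, define for $0\le k,l<N$
$$v_k=\frac{a_k-a_{k+1}}h,\qquad \delta_k=|\tilde a_{k+1}-\tilde a_k|,\qquad \Psi_{kl}=\Psi\big((a_k,a_l),(v_k,v_l)\big).$$
Then
$$\sum_{k<N}\delta_k^2\lesssim\varepsilon^{r-1}h\Big[\sum_{k<N}\big(\kappa^{-1}|a_k|^p+\psi(a_k,v_k)\big)+\sum_{k<l<N}\lambda_{l-k}\Psi_{kl}\Big]+h\big(|a_0|^p+|a_N|^p\big).$$

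*Proof.* Let $T\ge1$ be a constant depending on $p$, to be fixed below. Set
$$\lambda_m=(h\omega)^{r-1}m^{r-2}\quad\text{for }1\le m\le\lceil T/(h\omega)\rceil,$$
and $\lambda_m=0$ otherwise. Since $1<r<2$, these weights are nonincreasing and their sum is $\lesssim1$.

Extend $\delta$ by zero to $\mathbb Z$. Call $k\in\{0,\dots,N-1\}$ *good* if $\delta_k^*\le2C_{\rm HL}\delta_k$. By the maximal inequality, the other indices carry at most a quarter of $\sum\delta_k^2$. It therefore suffices to bound $\delta_k^2$ for good $k$.

If $|v_k|\ge2K|a_k|$, then (3) and (5) give $\delta_k^2\lesssim\varepsilon^{r-1}h\,\psi(a_k,v_k)$.

Otherwise, put $u=|v_k/a_k|<2K$. Then $hu\le1/3$ and $\delta_k^2\asymp h^2u^2|a_k|^p$. If $u\le\omega$, this gives $\delta_k^2\lesssim\varepsilon h\kappa^{-1}|a_k|^p$.

It remains to treat a good index $k$ with $\omega<u<2K$. All the estimates below are homogeneous, so we may scale the sequence to have $a_k=1$. Let $m=\lceil T/(hu)\rceil$. For $0\le l\le N$ with $|l-k|\le m$,
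$$|\tilde a_l-1|\le(m+1)\delta_k^*\le C_1T,$$
where $C_1$ does not depend on $T$. Hence $|a_l|\le U:=(1+C_1T)^{2/p}$. We fix $T$ so large that $Ue^{-T/2}\le1/2$.

Put $q=a_{k+1}=1\pm hu$ and $\sigma_l=a_kv_l-a_lv_k$, so that $a_{l+1}-qa_l=-h\sigma_l$. Telescoping gives
$$1=q^{-m'}a_{k+m'}+h\sum_{l=k}^{k+m'-1}q^{k-l-1}\sigma_l\qquad\text{if }q>1,\text{ where }m'=\min\{m,N-k\},$$
$$1=q^{m'}a_{k-m'}-h\sum_{l=k-m'}^{k-1}q^{k-l-1}\sigma_l\qquad\text{if }q<1,\text{ where }m'=\min\{m,k\}.$$
Every power of $q$ in these identities is at most $1$.

Suppose first that $m'<m$ and $|a_k|\le2\max\{|a_0|,|a_N|\}$. Then $1+\min\{k,N-k\}\le m\lesssim1/(hu)$, and therefore
$$\delta_k^2\lesssim\big(|a_0|^p+|a_N|^p\big)\min\Big\{h,\frac1{1+\min\{k,N-k\}}\Big\}^2 .$$
The sum of these bounds over $k$ is $\lesssim h(|a_0|^p+|a_N|^p)$.

In all other cases, the first term on the right of the telescoping identity has modulus at most $1/2$. For $m'=m$ this follows from the choice of $T$, and for $m'<m$ it follows from $|a_0|,|a_N|<1/2$. Thus $\sum|\sigma_l|\ge1/(2h)$, where the sum has at most $m$ terms. Consequently, the terms with
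$$|\sigma_l|\ge\frac1{4hm}\asymp u$$
sum to at least $1/(4h)$. They all have $l\ne k$, because $\sigma_k=0$.

For each of these $l$, we have $1\le|(a_k,a_l)|\le1+U$. The definition of $\Psi$ and the bound $u<2K$ then give
$$\Psi_{kl}\gtrsim\min\{|\sigma_l|^{r+1},|\sigma_l|\}\gtrsim u^r|\sigma_l|.$$
Moreover, $\lambda_{|l-k|}\ge\lambda_m\asymp h\,\omega^{r-1}u^{2-r}$, since $u>\omega$. It follows that
$$\varepsilon h\sum_{l\ne k}\lambda_{|l-k|}\Psi_{kl}\gtrsim\varepsilon h\,\omega^{r-1}u^2=h^2u^2\asymp\delta_k^2 .$$
Summing over the good indices, and using $\Psi_{kl}=\Psi_{lk}$ and $\varepsilon\le\varepsilon^{r-1}$, proves the lemma. ∎

### B.3 Completion of the proof

For part (i) of Theorem 1, fix $N\geq1$ and put
$$\mathbf I=\sum_{k<N}\mathcal I(x_k),\qquad \mathbf D=\sum_{k<N}\mathcal D(x_k)+\sum_{k<l<N}\lambda_{l-k}\,\mathcal A(x_k,x_l).$$
Summing Lemma 6(i) gives
$$\max_{m\le N}\|x_m\|^p+h\sum_{k<N}\mathcal D(x_k)\lesssim\|x_0\|^p+\mathbf I .$$
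For $1\le m<N$, summing Lemma 6(ii) along the pairs $(x_k,x_{k+m})$ gives
$$h\sum_{k<N-m}\mathcal A(x_k,x_{k+m})\lesssim V(x_0,x_m)+\mathbf I\lesssim\|x_0\|^p+\mathbf I .$$
Since $\sum\lambda_m\lesssim1$, we conclude that
$$\|x_N\|^p+h\mathbf D\lesssim\|x_0\|^p+\mathbf I.$$
On the other hand, Lemma 7 applied to each coordinate gives
$$\mathbf I\lesssim\varepsilon^{r-1}h\mathbf D+h\big(\|x_0\|^p+\|x_N\|^p\big).$$
For small $\varepsilon$, the last two estimates combine to give
$$\|x_N\|^p+\frac h\kappa\sum_{k<N}\|x_k\|^p\le C_2\|x_0\|^p, \tag{11}$$
where $C_2\geq1$ depends only on $p$.

We finish with the classical argument of Datko [4]. Applying (11) to the trajectory started at $x_k$ gives $\|x_N\|^p\le C_2\|x_k\|^p$ for $k<N$. Substituting this into (11) yields
$$\frac{Nh}\kappa\|x_N\|^p\le C_2^2\|x_0\|^p.$$
The norm is therefore at least halved in every block of $N_0=\lceil2^pC_2^2\kappa/h\rceil$ steps, and
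$$\|x_k\|\le C_2^{1/p}\,2^{-\lfloor k/N_0\rfloor}\|x_0\|.$$
Since $h/\kappa=\alpha c$, part (i) follows for sufficiently small $\gamma_p$. Part (ii) follows from $\alpha_pc=\gamma_p\kappa^{-2r/(r+1)}$. ∎

## Appendix C. Proof of Theorem 2

We will use the function
$$\mathcal R(a,b)=b\,j(a)-a\,j(b)-\nu\big(|b|^p-|a|^p\big),\qquad \nu=\frac2p-1 .$$
A Taylor expansion shows that $\mathcal R(1,1+d)=O(|d|^3)$ as $d\to0$. By homogeneity,
$$|\mathcal R(a,b)|\lesssim\frac{\Delta^3}{|\tilde a|+\Delta}\le\Delta^2,\qquad\text{where }\Delta=|\tilde b-\tilde a|. \tag{12}$$

### C.1 An accretive operator on the circle

In this subsection $1<p<2$. Functions are defined on a circle of arbitrary length, $\langle\cdot,\cdot\rangle$ is the integral pairing, and no constant depends on the length. The kernel
$$G(t)=(1+t^{2-p})^{-p/(2-p)},\qquad t>0,$$
is convex and decreasing, and $G(t)\le\min\{1,t^{-p}\}$. For a trigonometric polynomial $u$, define
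$$\mathcal Lu(x)=\int_0^\infty G(t)\big(u''(x+t)+u''(x-t)-2u''(x)\big)\,dt .$$
This is a Fourier multiplier with symbol
$$\mathsf m(\xi)=2\xi^2\int_0^\infty G(t)(1-\cos\xi t)\,dt,\qquad 0\le\mathsf m(\xi)\lesssim|\xi|^{p+1}. \tag{13}$$

**Lemma 8 (Coercivity).** Every nonzero real trigonometric polynomial $u$ satisfies
$$\langle\mathcal Lu,j(u)\rangle\gtrsim\int(\tilde u')^2\min\{1,|\tilde u'/\tilde u|\}\,dx ,$$
where $\tilde u'$ denotes the derivative of $\tilde u$.

*Proof.* We may assume that $u$ is nonconstant. It is then piecewise strictly monotone, so $j(u)$ and $\tilde u$ are absolutely continuous. Write $\Delta_Tu=u(\cdot+T)-u$.

*Step 1.* We claim that, for every $T>0$,
$$\int\Delta_Tu\;\Delta_Tj(u)\,dx\le\int|u'|\int_0^T\frac{T-t}t\big(j(u+t|u'|)-j(u-t|u'|)\big)\,dt\,dx. \tag{14}$$
For $g>0$ and $m\ge0$, put
$$\Theta(g,m)=m\int_0^T\frac{T-t}t\,1_{\{g<tm\}}\,dt=\int_0^T\frac T{t^2}(tm-g)_+\,dt,$$
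where the second form follows by integration by parts. Restricting the last integral to $[y,T]$ shows that
$$\Theta(g,m)\ge mT\log(T/y)-g\,(T/y-1)\qquad\text{for }0<y\le T. \tag{15}$$

Write each difference of values of $j$ in (14) as an integral of $j'(a)\,da$. It then suffices to prove that, for each level $a$ and with $g=|u-a|$,
$$\int|\Delta_Tu|\,1_{\{a\text{ lies strictly between }u(x)\text{ and }u(x+T)\}}\,dx\le\int\Theta(g,|g'|)\,dx . \tag{16}$$
Where the indicator is nonzero, $|\Delta_Tu(x)|=g(x)+g(x+T)$, and $g$ has a zero in $(x,x+T)$. Hence the left side of (16) is at most a sum over the intervals between consecutive zeros of $g$. An interval of length $l$ contributes the integrals of $g$ over its initial and final segments of length $l'=\min\{T,l\}$.

Translate such an interval to $[0,l]$. Integration by parts, in which the boundary terms vanish, and then (15) give
$$\int_0^{l'}g\,dy=\int_0^{l'}\big(g'\,T\log(T/y)-g\,(T/y-1)\big)\,dy\le\int_0^l\Theta(g,(g')_+)\,dy .$$
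By reflection, the final segment obeys the same bound with $(-g')_+$ in place of $(g')_+$. Since $\Theta(g,0)=0$, adding these bounds proves (16), and hence (14).

*Step 2.* The left side of (14) equals
$$\int_{\mathbb R}(T-|t|)_+\int u'(x+t)\,j(u)'(x)\,dx\,dt.$$
We use Pólya's representation of a convex kernel, $G(t)=\int_0^\infty(T-t)_+G''(T)\,dT$. Integrating $\langle\mathcal Lu,j(u)\rangle$ by parts, and integrating (14) against $G''(T)\,dT$, we obtain
$$\langle\mathcal Lu,j(u)\rangle\ge\int|u|^{p-2}u'^2\,Q(|u'/u|)\,dx,$$
where
$$Q(\varrho)=\int_0^\infty G(t)\,\vartheta(t\varrho)\,dt,\qquad \vartheta(t)=2(p-1)-\frac{j(1+t)-j(1-t)}t .$$
It remains to show that $Q(\varrho)\gtrsim\min\{1,\varrho\}$ for $\varrho>0$.

*Step 3.* Define
$$\Gamma(t)=t^{-p}\int_0^t\big(2-j(1+s)-j(1-s)\big)\,ds=2t^{1-p}-\frac{(1/t+1)^p-|1/t-1|^p}p .$$
The second expression gives $\Gamma'(t)=-t^{-p}\vartheta(t)$. The first shows that $\Gamma$ tends to $0$ at $0$ and at $\infty$. Its integrand is positive for $0<s\le1$ by concavity of $t^{p-1}$, and is at least $2-2^{p-1}$ for $s\ge1$ by subadditivity. Thus $\Gamma\ge0$, and $\Gamma(t)\gtrsim t^{1-p}$ for $t\ge1$.

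The function $L(t)=t^pG(t)=(1+t^{p-2})^{-p/(2-p)}$ is bounded and increasing, and $L'(t)\asymp t^{p-3}$ for $t\ge1$. Integration by parts now gives
$$Q(\varrho)=\varrho^{p-1}\int_0^\infty\Gamma(t\varrho)L'(t)\,dt\gtrsim\int_{\max\{1,1/\varrho\}}^\infty t^{-2}\,dt=\min\{1,\varrho\}.\qquad∎$$

### C.2 Accretive matrices with nearly imaginary eigenvalues

**Lemma 9 (Extremal matrices).** Let $1<p<\infty$, $p\neq2$, and $0<\xi\le1$. For some $n\ge3$, there is a real circulant accretive matrix $B$ on $\ell_p^n$ with $\|B\|\le1$ whose eigenvalue $\zeta$ on the vector $\mathbf e=(e^{2\pi\mathrm il/n})_{l=1}^n$ satisfies
$$|\operatorname{Re}\zeta|\lesssim\xi^{r+1},\qquad|\operatorname{Im}\zeta|\gtrsim\xi .$$

*Proof.* Transposition takes an accretive matrix on $\ell_{p'}^n$ to an accretive matrix of the same norm on $\ell_p^n$. For a real circulant matrix, it conjugates the eigenvalue on $\mathbf e$. We may therefore assume that $p<2$, so that $r=p$.

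We work on the circle of length $2\pi/\xi$. For a real trigonometric polynomial $u$, let $v=(I+\mathcal L)^{-1}u$. Lemma 8 gives $\|v\|^p\le\langle u,j(v)\rangle$, so $\|v\|\le\|u\|$. Together with (3), it also gives
$$\begin{aligned}\langle u-v,j(u)\rangle&=\langle u-v,j(u)-j(v)\rangle+\langle\mathcal Lv,j(v)\rangle\\&\gtrsim\int f^2+\int(\tilde v')^2\min\{1,|\tilde v'/\tilde v|\},\end{aligned} \tag{17}$$
where $f=\tilde u-\tilde v$. We claim that
$$|\mathcal R(u(x),u(x+1))|\lesssim f(x)^2+f(x+1)^2+\int_x^{x+1}(\tilde v')^2\min\{1,|\tilde v'/\tilde v|\}. \tag{18}$$

Let $\Delta=|\tilde u(x+1)-\tilde u(x)|$. If $|f|\ge\Delta/4$ at $x$ or at $x+1$, then (18) follows from (12). Otherwise there is a first point $x'\in[x,x+1]$ with $|\tilde v(x')-\tilde v(x)|=\Delta/2$. On $[x,x']$ we have $|\tilde v|\le|\tilde u(x)|+\Delta$. The part of this interval where $|\tilde v'|\ge\Delta/4$ contributes at least $\Delta/4$ to $\int|\tilde v'|$. Hence the integral in (18) is $\gtrsim\Delta^3/(|\tilde u(x)|+\Delta)$, and (12) again gives (18).

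We have
$$\int\mathcal R(u(x),u(x+1))\,dx=\langle u(\cdot+1)-u(\cdot-1),\,j(u)\rangle .$$
Therefore (17) and (18) show that, for a small constant $\delta\in(0,1/2]$ depending only on $p$, the operator
$$\mathcal Bu=\tfrac13\Big(u-v+\delta\big(u(\cdot+1)-u(\cdot-1)\big)\Big)$$
is accretive. It has norm at most $1$ and commutes with translations. These properties extend to $L_p$ by density. Its eigenvalue on $e^{\mathrm i\xi x}$ is
$$\zeta_\infty=\frac13\Big(\frac{\mathsf m(\xi)}{1+\mathsf m(\xi)}+2\mathrm i\delta\sin\xi\Big).$$

Let $\mathcal P_n$ be the operator that averages over $n$ equal arcs. Restrict $\mathcal P_n\mathcal B$ to the corresponding step functions, which we identify with $\ell_p^n$. This gives a real circulant matrix $B$ of norm at most $1$. It is accretive, because $j$ preserves step functions and $\mathcal P_n$ is symmetric.

The function $\mathcal P_ne^{\mathrm i\xi x}$ corresponds to a nonzero multiple of $\mathbf e$ and converges to $e^{\mathrm i\xi x}$ in $L_p$. Hence the eigenvalue of $B$ on $\mathbf e$ tends to $\zeta_\infty$ as $n\to\infty$. By (13), every sufficiently large $n$ has the required properties. ∎

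### C.3 Completion of the proof

For parts (i) and (ii) of Theorem 2, take $B$ from Lemma 9 with $\xi=\kappa^{-1/(r+1)}$, and put $\mathsf F=(1-c)I-B$. This map satisfies (2) with $\ell=2$. Moreover, $\mathsf F_\alpha\mathbf e=(1-\alpha\lambda)\mathbf e$, where $\lambda=c+\zeta$ satisfies
$$|\operatorname{Re}\lambda|\lesssim\kappa^{-1},\qquad|\lambda|\gtrsim\kappa^{-1/(r+1)}.$$
For every real $\alpha$,
$$|1-\alpha\lambda|^2=1-2\alpha\operatorname{Re}\lambda+\alpha^2|\lambda|^2\ge1-\frac{(\operatorname{Re}\lambda)^2}{|\lambda|^2}\ge1-C\kappa^{-\frac{2r}{r+1}} .$$
The same expression exceeds $1$ when $\alpha>2|\operatorname{Re}\lambda|/|\lambda|^2$, and this threshold is $\lesssim\kappa^{-(r-1)/(r+1)}$.

Take $x_0=\operatorname{Re}\mathbf e$. Then $x_k=\operatorname{Re}(\beta_k\mathbf e)$, where $\beta_k=\prod_{l<k}(1-\alpha_l\lambda)$. The mean of $\cos^2$ over $n\geq3$ equally spaced angles is $1/2$, and $\cos^2\le|\cos|\le1$. It follows that
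$$\tfrac12|\beta|\le n^{-1/p}\|\operatorname{Re}(\beta\mathbf e)\|\le|\beta|\qquad\text{for all }\beta\in\mathbb C .$$
Thus $\|x_k\|\ge\frac12|\beta_k|\,\|x_0\|$, which proves (i) and (ii).

For part (iii), define
$$B(a,b)=\tfrac13\big(a-b+\delta(b+\nu a),\ \ b-a-\delta(a+\nu b)\big).$$
Then
$$3\big\langle B(a,b),(j(a),j(b))\big\rangle=(a-b)(j(a)-j(b))+\delta\,\mathcal R(a,b).$$
By (3) and (12), this is nonnegative for a small constant $\delta\in(0,1/2]$. Since $|\nu|<1$, we also have $\|B\|\le1$. Hence $\mathsf F=(1-c)I-B$ satisfies (2) with $\ell=2$.

We have $B(1,1)=(\beta,-\beta)$ with $\beta=2\delta/(3p)\le1/3$, and $c\le1/2$. The inequality $(1+s)^p\ge1+ps+\gamma s^2$ for $|s|\le1$ then gives, for $\alpha\in(0,1]$,
$$\operatorname{Lip}(\mathsf F_\alpha)^p\ge\frac{(1-\alpha c-\alpha\beta)^p+(1-\alpha c+\alpha\beta)^p}2\ge1-p\alpha c+\gamma\alpha^2\beta^2 .$$
The right side is at least $1-Cc^2$, and it exceeds $1$ for $\alpha>Cc$. Since $c=3/\kappa$, part (iii) follows for sufficiently large $C_p'$. ∎
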